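# Switching Entropy Decides When Intermittent Excitation Is Polynomially Strong: A Smoothed Analysis of Contractive Systems under Clocked, Recurrent Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-based identifiers for switched systems converge under intermittent initial excitation (IIE), but their tolerance to noise depends on how strong that excitation is. Without switching, one bounded input excites a contractive linear system at a level exponentially small in the state dimension $n$. This work shows that switching can remove this obstacle and determines which switching signals do. The plant is contractive, has one input, and its state is measured with bounded noise. The switching signal is measured, follows a clock, and visits every subsystem with bounded gaps. If the signal has zero topological entropy, noise smaller than every power of $1/n$ prevents identification for every plant, input and estimator. If the entropy is positive, then after a small Gaussian perturbation of the sampled system matrices of an arbitrary nominal plant, every subsystem is identified with a noise gain polynomial in $n$, with probability $1-e^{-cn}$. On a finite horizon, $n^{1+\varepsilon}$ distinct switching patterns of logarithmic length suffice for polynomial excitation, and $n^{1-o(1)}$ are necessary.

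## I. INTRODUCTION

A switched system moves among finitely many subsystems, and each of them can be observed only while it is active. Patel, Basu Roy and Bhasin [1] handled these interruptions by storing and recalling the states of two layers of filters. Extending the initial excitation condition of [2], they proved exponential parameter convergence under IIE, which asks that a Gram matrix accumulated over the active periods be positive definite. Its smallest eigenvalue, the degree of excitation, determines the adaptation gain needed and the sensitivity to noise. In [1], it is assumed positive and is not estimated.

For time-invariant plants with few inputs, weak excitation is a fundamental obstacle. Controllability Gramians can be exponentially ill-conditioned [3], and identification can require exponentially or superpolynomially many samples [4], [5]. The polynomial guarantee in [4] assumes a bounded controllability index, and thus a number of excitation channels proportional to $n$. For switched plants, qualitative excitation conditions appear in [6], [7], and finite-sample bounds under full-rank process noise appear in [8]. Li et al. [9] found large savings in control energy in temporal networks. In algebra, words of logarithmic length in generic matrices are known to span the matrix algebra [10].

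These works leave three questions open: (i) whether one input can excite a switched plant at a level polynomial in $1/n$, (ii) which switching signals allow this, and (iii) whether it holds for each subsystem separately, as IIE requires.

This paper answers them for contractive plants under clocked switching with bounded gaps between visits to each subsystem. The deciding quantity is the number of distinct patterns in the switching signal. With too few patterns, every plant has an almost unexcited direction (Theorem 1). The main result, Theorem 2, is a converse in the sense of smoothed analysis [11]. After one small random perturbation, with high probability, the plant is polynomially excited under *every* such signal that has $n^{1+\varepsilon}$ patterns of length $O(\log n)$. The input uses no knowledge of the system matrices or of the signal. Theorem 3 gives the resulting entropy dichotomy.

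For example, a fixed periodic schedule requires a number of sensor bits of order at least $n^{1/3}$. If one clock period of random jitter is added to its dwell times, $O(\log n)$ bits suffice for the perturbed plant. The interruptions that IIE was designed to tolerate can thus make identification exponentially better conditioned than uninterrupted operation.

*Notations*: $\|\cdot\|$ is the Euclidean or spectral norm, and $s_{\min}$ is the least singular value. The volume of a matrix is $\operatorname{vol}Y=\det(Y^TY)^{1/2}$. A rooted subtree contains the root and all ancestors of its nodes. Positive constants $c,C$ may change between lines. They depend only on the fixed parameters $M,K,\lambda,b_0,\delta,\kappa,\varepsilon$ below, and never on $n$ or the nominal matrices. Probabilistic statements hold for $n$ large in terms of these parameters.

## II. PROBLEM FORMULATION AND PRELIMINARIES

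### A. System description

Consider
$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u=\Theta_{\sigma(t)}z,\qquad x(0)=0,\tag{1}$$
where $x\in\mathbb R^n$, $u\in[-1,1]$, $z=(x,u)$ and $\Theta_i=[A_i\ B_i]$. The switching signal takes values in $\mathbf S=\{1,\dots,M\}$, $M\ge2$. It is *clocked*: $\sigma(t)=\sigma_k$ on each period $[k,k+1)$. Let $\mathfrak I_i$ be the indicator of $\{t:\sigma(t)=i\}$.

***Assumption 1***: There are $\lambda,b_0>0$ such that, for all $i$,
$$\|A_i\|\le\tfrac12,\qquad A_i+A_i^T\preceq-2\lambda I,\qquad b_0\le\|B_i\|\le1 .$$

The first bound can be arranged by subdividing the clock and rescaling time, so long dwell times are allowed. Under Assumption 1, $\lambda\le\frac12$, and the transition matrix and the state satisfy
$$\|\Phi(t,s)\|\le e^{-\lambda(t-s)},\qquad \|x\|\le1/\lambda,\qquad\|\dot x\|\le1/\lambda .\tag{2}$$
The sampled matrices $F_i=e^{A_i}$ have singular values in $[\frac12,1]$. The vectors $b_i=\int_0^1e^{sA_i}B_i\,ds$ have norms in $[b_0/2,1]$. For a word $v=i_1\cdots i_l$ over $\mathbf S$, write $F_v=F_{i_l}\cdots F_{i_1}$, with $F_\emptyset=I$.

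### B. Identification Objective

The available signals are $\sigma$, $u$ and $\hat x=x+\omega$, where the noise $\omega$ is continuous and $\|\omega\|\le\nu$. The objective is to estimate every $\Theta_i$ with error at most $n^C\nu$.

### C. Preliminary Definitions

***Definition 1***: For $T\in\mathbb N\cup\{\infty\}$, the *excitation amplitude* of subsystem $i$ is
$$\rho_i(T)=\min_{\|\xi\|=1}\ \sup_{0\le t<T}\ \mathfrak I_i(t)\,|\xi^Tz(t)| .$$

***Definition 2***: The *pattern* of length $L$ at time $k$ is $\sigma_k\cdots\sigma_{k+L-1}$. Let $p(L,T)$ be the number of distinct patterns of length $L$ at times $k<T$. A word or signal is *$K$-recurrent* if any $K$ consecutive letters include all of $\mathbf S$. Let $p_K(L,T)$ count only the $K$-recurrent patterns. The *topological entropy* of $\sigma$ is
$$h(\sigma)=\lim_{L\to\infty}\frac{\log p(L,\infty)}{L}=\inf_{L\ge1}\frac{\log p(L,\infty)}{L}.\tag{3}$$
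The limit equals the infimum because $p(\cdot,\infty)$ is submultiplicative.

***Definition 3***: Take any nominal plant with
$$\|\bar A_i\|\le\tfrac14,\qquad \bar A_i+\bar A_i^T\preceq-4\lambda I,\qquad b_0\le\|B_i\|\le1,$$
and fix $0<\delta\le\lambda/10$. The *smoothed plant* has the same $B_i$ and
$$F_i=e^{\bar A_i}+\frac{\delta}{\sqrt n}G_i,\qquad A_i=\log F_i,\tag{4}$$
where the $G_i$ have independent standard Gaussian entries.

The logarithm is needed only on $\Omega_0=\{\|G_i\|\le3\sqrt n\ \text{for all } i\}$, which has probability at least $1-Me^{-n/2}$. On $\Omega_0$ we have $\|F_i-I\|\le\frac13$, and the series of the logarithm gives $\|A_i-\bar A_i\|\le5\delta$. Hence Assumption 1 holds on $\Omega_0$.

Besides Gaussian concentration for Lipschitz functions [12], two standard facts are used.

***Property 1***: If $g$ is standard Gaussian in $\mathbb R^r$ and $\mu$ is fixed, then $\mathbb P(\|\mu+g\|\le\eta\sqrt r)\le(2\eta)^r$. This follows by multiplying the maximum of the density by the volume of the ball.

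***Property 2***: Suppose a standard Gaussian matrix $G$ has been revealed on a subspace $\mathcal E$ by queries $y\mapsto Gy$, each determined by the earlier answers. Let $O$ be determined by the answers and have orthonormal columns in $\mathcal E^\perp$. Then $GO$ is conditionally standard Gaussian, by rotation invariance.

## III. SWITCHED EXCITATION AND ESTIMATOR DESIGN

### A. Probing Input and Filters

Let $D=\lceil\log^2n\rceil$. The probing input is a sparse pulse train:
$$u(t)=u_k\in\{0,1\}\ \text{ on }[k,k+1),\qquad u_k\text{ independent},\quad \mathbb P(u_k=1)=1/D.\tag{5}$$

The estimator is that of [1], written in matrix form, with unit first-layer gain and only the stored term in the update law. With $\hat z=(\hat x,u)$ and zero initial conditions, the filters are
$$\dot\zeta_i=\mathfrak I_i(-\zeta_i+\hat z),\qquad \dot g_i=\mathfrak I_i(-g_i+\dot{\hat x}),$$
$$\dot Q_i=\mathfrak I_i(-k_sQ_i+\zeta_i\zeta_i^T),\qquad \dot H_i=\mathfrak I_i(-k_sH_i+g_i\zeta_i^T).$$
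The equation for $g_i$ means that $g_i$ is continuous, is held on inactive intervals, and satisfies $\frac{d}{dt}(g_i-\hat x)=-g_i$ on active ones. No derivative is measured. For a finite horizon $T$, take $0\le k_s\le1/T$, $k_a>0$, and
$$\dot{\hat\Theta}_i=k_a\big(H_i(T)-\hat\Theta_iQ_i(T)\big),\qquad t\ge T.\tag{6}$$
If $\zeta_i^0$ denotes $\zeta_i$ in the absence of noise, the degree of IIE in [1] is
$$\gamma_i(T)=\lambda_{\min}\Big(\int_0^T\mathfrak I_i\,\zeta_i^0(\zeta_i^0)^T\,dt\Big).$$

***Lemma 1***: Let Assumption 1 hold, let $u$ be constant on each period, and let $T\in\mathbb N$ and $\rho=\rho_i(T)>0$.

(a) $\gamma:=\gamma_i(T)\ge c\rho^5$.

(b) Suppose a model $(\Theta'_j)_{j\in\mathbf S}$ with $\|A'_i\|\le1$, driven by the same $\sigma$ and $u$, has a trajectory within $\nu$ of $\hat x$ on $[0,T]$. Then $\|\Theta_i'-\Theta_i\|\le C\nu/\rho^2$.

(c) If $\nu\le\frac12\sqrt{\gamma/T}$, then (6) converges exponentially, at rate at least $k_a\gamma/16$, to a matrix within $40\nu\sqrt{T/\gamma}$ of $\Theta_i$.

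**Proof**: Note that $\rho\le1$. By (2), for each unit $\xi$ there is an interval $J$ of length $\ell=\lambda\rho/4$, inside an active period, on which $\xi^Tz$ has constant sign and modulus at least $\rho/2$.

(a) Let $f=\xi^T\zeta_i^0$ and $\varphi(t)=\operatorname{dist}(t,\partial J)$. Since $\dot f+f=\xi^Tz$ on $J$, integration by parts gives
$$\rho\ell^2/8\le\Big|\int_J(\varphi-\dot\varphi)f\Big|\le2\sqrt\ell\,\|f\|_{L^2(J)} .$$
Hence $\gamma\ge\rho^2\ell^3/256$.

(b) The difference $\tilde x$ of the two trajectories has norm at most $2\nu$, and on $J$ it satisfies $\dot{\tilde x}-A_i'\tilde x=(\Theta_i'-\Theta_i)z$. Take for $\xi$ a leading right singular vector of $\Theta_i'-\Theta_i$. Project on the corresponding left singular vector and integrate over $J$. This gives $\|\Theta_i'-\Theta_i\|\rho\ell/2\le4\nu+2\nu\ell$.

(c) Without noise, $g_i=\Theta_i\zeta_i^0$. Let $g^\omega$ be the contribution of the noise to $g_i$. On an active interval starting at $t_0$, integration by parts gives
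$$\|g^\omega(t)\|\le e^{-(t-t_0)}\|g^\omega(t_0)\|+3\nu .$$
Active intervals have length at least one, so $\|g^\omega\|\le8\nu$. Also $\|\zeta_i-\zeta_i^0\|\le\nu$, and therefore $\|g_i-\Theta_i\zeta_i\|\le10\nu$.

The second layer integrates with weights in $[e^{-1},1]$. Thus
$$\lambda_{\min}(Q_i(T))\ge e^{-1}(\sqrt\gamma-\nu\sqrt T)^2\ge\gamma/16 .$$
The limit of (6) is the weighted least-squares estimate $H_i(T)Q_i(T)^{-1}$, whose error is at most $10\nu\sqrt{T/\lambda_{\min}(Q_i(T))}$. ∎

### B. Excursions Between Active Periods

It remains to bound $\rho_i$ from below. For the rest of this section, fix $i$ and consider the smoothed plant. Let $V$ be the set of words of length less than $K$ that do not contain $i$, including the empty word, and let $d=|V|$. Under $K$-recurrent switching, two successive active periods of subsystem $i$ are separated by a word of $V$.

The next lemma shows that the corresponding transition matrices are linearly independent in a quantitative sense.

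***Lemma 2***: For each $\beta\in(0,1)$ there are $c_0,c>0$, depending also on $\beta$, such that the following holds with probability at least $1-e^{-cn}$. For every unit $a\in\mathbb R^V$, the matrix $E_a=\sum_{v\in V}a_vF_v$ has at most $\beta n$ singular values below $c_0$.

**Proof**: Fix $a$. Let $v^*$ be a longest word with $a_{v^*}\ne0$, and let $k$ be its length. Suppose first that $k\ge1$, and put $s=\lfloor n/k\rfloor$. Let $f(G)$ be the determinant of the leading $ks\times ks$ block of $E_a$, as a polynomial in $G=(G_j)_{j\ne i}$. We claim that
$$\mathbb E\log|f(G)|\ge-C_an.\tag{7}$$

The degree of $f$ is at most $\Delta=k^2s$. Its homogeneous part $f_\Delta$ of degree $\Delta$ is the same minor of $(\delta/\sqrt n)^k\sum_{|v|=k}a_vG_v$, where $G_v$ is defined like $F_v$. Let $Z=G+\sqrt{-1}\,G'$, with $G'$ an independent copy of $G$. The function
$$w\longmapsto w^\Delta f\big((w\bar Z+w^{-1}Z)/2\big)$$
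is a polynomial in $w\in\mathbb C$ with value $f_\Delta(Z/2)$ at zero. For $|w|=1$, the argument of $f$ has the law of $G$. Jensen's formula therefore gives
$$\mathbb E\log|f(G)|\ge\mathbb E\log|f_\Delta(Z/2)| .$$
The nominal plant no longer appears on the right.

Multiplying any set of entries of $Z$ by a unimodular $w$ preserves its law. By Jensen's formula again, setting those entries to zero cannot increase the expected log-modulus of a polynomial in $Z$.

Divide the first $ks$ coordinates into $k$ groups of size $s$, indexed modulo $k$. In each $Z_j$, keep only the blocks $Z_j^{(l)}$ that map group $l$ to group $l+1$. The matrix defining $f_\Delta(Z/2)$ becomes block diagonal, with $l$-th block
$$\Big(\frac{\delta}{2\sqrt n}\Big)^k\sum_{v=j_1\cdots j_k}a_v\,Z_{j_k}^{(l+k-1)}\cdots Z_{j_1}^{(l)} .$$
Its expected log-determinant is a sum over $l$. In each summand separately, set to zero all blocks absent from the term $v^*$. The superscripts are distinct modulo $k$, so only this term survives.

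The squared modulus of the determinant of each $Z_j^{(l)}$ is a product of independent variables $\chi^2_2,\chi^2_4,\dots,\chi^2_{2s}$. Hence
$$\mathbb E\log|\det Z_j^{(l)}|\ge\tfrac s2\log s-Cs .$$
Since $s\ge n/(2K)$, the terms in $\log s$ compensate the factors $n^{-1/2}$, and (7) follows.

Let $s_1,\dots,s_{ks}$ be the singular values of the leading block of $E_a$. Since $\mathbb E\log^+\|E_a\|\le C$, (7) gives $\mathbb E\sum_l\log^+(1/s_l)\le C_an$. By Markov's inequality, there is $t_a>0$ such that, with probability at least $3/4$, at most $\beta n/2$ of them lie below $4t_a$. In that case $E_a$ has at most $\beta n/2+K$ singular values below $4t_a$.

Let $\psi_a$ be the $\lceil\beta n\rceil$-th smallest singular value of $E_a$. We have shown that $\mathbb P(\psi_a\ge4t_a)\ge3/4$. This also holds when $k=0$, since then $E_a=\pm I$.

On the set where $\|G_j\|\le3\sqrt n$ for all $j\ne i$, the function $\psi_a$ is $C/\sqrt n$-Lipschitz in $G$ and $\sqrt d$-Lipschitz in $a$. Gaussian concentration, applied to a Lipschitz extension in $G$, yields $\mathbb P(\psi_a<2t_a)\le e^{-c_an}$.

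Neither $t_a$ nor $c_a$ depends on $n$ or on the nominal plant. Cover the unit sphere by finitely many of the open balls with centre $a$ and radius $t_a/\sqrt d$. A union bound over their centres proves the lemma, with $c_0$ the smallest of their $t_a$. ∎

***Remark 1***: Lemma 2 is a finite-dimensional relative of the absence of zero divisors for polynomials in free variables [13]. The use of Jensen's formula to discard terms is the classical device for bounding Mahler measures from below.

### C. The Tree of Returns

Fix $j\ne i$ and $v_0\in V$. The *tree of returns* has as nodes the finite strings $w=(v_1,\dots,v_l)$ of elements of $V$. The children of $w$ are the strings $(w,v)$. Attach to the nodes the vectors
$$y_{\rm root}=F_{v_0}b_j,\qquad y_{(w,v)}=F_vF_i\,y_w .\tag{8}$$
These are the responses to a pulse applied to subsystem $j$, read at the starts of the following active periods of subsystem $i$.

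***Lemma 3***: Let $\alpha=(1-e^{-\varepsilon/\kappa})/6$ and let $n$ be large. Consider a finite rooted tree of depth at most $\kappa\log n$ with at least $n^{1+\varepsilon}$ nodes. For every integer $N\in[n/2,n]$, it has a rooted subtree with exactly $N$ nodes and at least $\alpha n$ leaves.

**Proof**: Let $S_k$ count the nodes of depth at most $k$. The sequence $\max(S_k,n)$ grows by a factor of at least $n^\varepsilon$ in at most $\kappa\log n$ steps. Hence, for some $k$, $S_k>n$ and $S_k\ge e^{\varepsilon/\kappa}S_{k-1}$. At least $6\alpha S_k$ nodes then have depth exactly $k$.

List the nodes of depth at most $k$ in depth-first preorder. Cut the list into at most $6S_k/n$ consecutive blocks of size at most $n/4$. One block contains at least $\alpha n$ nodes of depth $k$.

The descendants of a node form an interval of the list. Therefore this block, together with the ancestors of its first node, is a rooted subtree. It has at most $n/4+\kappa\log n\le N$ nodes and at least $\alpha n$ leaves. Enlarge it one child at a time until it has $N$ nodes. This never decreases the number of leaves. ∎

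***Lemma 4***: With probability at least $1-e^{-cn}$, every rooted subtree $\mathcal T$ of the tree of returns with depth at most $\kappa\log n$ and at least $n^{1+\varepsilon}$ nodes satisfies
$$\min_{\|\xi\|=1}\ \max_{w\in\mathcal T}|\xi^Ty_w|\ge n^{-C}.\tag{9}$$

**Proof**: We first excite all but a small fraction of the directions while leaving part of $G_i$ unrevealed. That part is then used to excite the rest.

***Step 1: Reduction to configurations.*** Let $\alpha$ be the constant of Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$, and put
$$\beta=\frac{\alpha}{9d},\qquad N=n-\lceil3\beta n\rceil,\qquad q=e^{-(d+2)n}.$$
A *configuration* consists of a rooted subtree $\mathcal T_0$ with $N$ nodes and depth at most $\kappa\log n$, a set $\Lambda$ of $\lceil8\beta n\rceil$ of its leaves, and a word $\bar v\in V$. Its nodes are those of $\mathcal T_0$ and the nodes $(w,\bar v)$, $w\in\Lambda$. A subtree is determined by listing its sets of children in breadth-first order, so there are at most $2^{dn}2^nd\le e^{(d+1)n}$ configurations.

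Every $\mathcal T$ in the statement contains a configuration. Indeed, its internal nodes form a rooted tree with at least $(n^{1+\varepsilon}-1)/d\ge n^{1+\varepsilon/2}$ nodes. Lemma 3 gives a subtree $\mathcal T_0$ with at least $\alpha n$ leaves, each having a child in $\mathcal T$. At least $9\beta n$ of these leaves have a child with the same label $\bar v$.

Condition on matrices $G_l$, $l\ne i$, that satisfy $\|G_l\|\le3\sqrt n$ and the conclusion of Lemma 2. It suffices to show that, for a fixed configuration, the probability that $\Omega_0$ holds and (9) fails on its nodes is at most $Cnq$. Choose $\eta\in(0,\frac12)$ with $(2\eta)^\beta\le e^{-(d+2)}$.

***Step 2: Volume.*** Order $\mathcal T_0$ breadth first. Let $r_w$ be the distance from $y_w$ to the span of the preceding vectors, so that $r_{\rm root}\ge2^{-K}b_0$. Process the internal nodes in this order. Processing $w$ means revealing $G_iy_w$, which determines the vectors of its children. Stop at the first failure of an estimate below.

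Just before $w$ is processed, $G_i$ is known on the span $\mathcal E$ of the previously processed vectors. These precede $y_w$, so $s_w:=\operatorname{dist}(y_w,\mathcal E)\ge r_w$. By Property 2,
$$y_{(w,v)}=\mu_v+\frac{\delta s_w}{\sqrt n}F_vg,\qquad v\in V,$$
where the $\mu_v$ are known and $g$ is conditionally standard Gaussian.

Let $P$ project onto the orthogonal complement of the $\mu_v$ and of all vectors of $\mathcal T_0$ generated so far. Then $\operatorname{rank}P\ge3\beta n-d$. By Lemma 2, for each unit $a$, the matrix $PE_a$ has at least $\operatorname{rank}P-\beta n\ge\beta n$ singular values not below $c_0$. Property 1 gives
$$\mathbb P\big(\|PE_ag\|\le c_0\eta\sqrt{\beta n}\big)\le q .$$

Choose a constant $R$ with $\mathbb P(\|g\|>R\sqrt n)\le q$. Outside that event, $a\mapsto\|PE_ag\|$ is $R\sqrt{dn}$-Lipschitz. A net of the unit sphere of $\mathbb R^V$, of size independent of $n$, then shows that with conditional probability at least $1-Cq$,
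$$\|PE_ag\|\ge c_1\sqrt n\,\|a\|\quad\text{for all }a,\qquad c_1=c_0\eta\sqrt\beta/2 .$$
Apply this to vectors $a$ with $a_v=1$. It follows that $y_{(w,v)}$ is at distance at least $c_1\delta s_w$ from the span of its siblings and the earlier vectors. Thus $r_{(w,v)}\ge c_1\delta\,r_w$.

The depth is at most $\kappa\log n$. With probability at least $1-Cnq$, therefore, $r_w\ge n^{-C_1}$ for all $w\in\mathcal T_0$, for a constant $C_1$. The $n\times N$ matrix $Y=[y_w]_{w\in\mathcal T_0}$ then satisfies $\operatorname{vol}Y\ge n^{-C_1n}$.

***Step 3: Few directions remain weak.*** From now on, $\mathcal E$ is the span of the vectors at the internal nodes of $\mathcal T_0$. The matrix $Y$ is determined by $G_i|_{\mathcal E}$. We may assume that its columns have norm at most one, since otherwise $\Omega_0$ fails.

Let $Y_\Lambda=[y_w]_{w\in\Lambda}$, and let $X$ be its projection onto $\mathcal E^\perp$. Apply Gram–Schmidt to $Y$, taking the internal nodes first and $\Lambda$ next. All residuals are at most one, so $\operatorname{vol}X\ge\operatorname{vol}Y$.

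Put $\tau=n^{-(C_1+1)/\beta}$. The singular values of $X$ and $Y$ are at most $\sqrt n$. If either matrix had more than $\beta n$ singular values below $\tau$, its volume would be at most $\tau^{\beta n}n^{n/2}<n^{-C_1n}$, which is impossible. This has two consequences:

- The eigenvectors of $YY^T$ with eigenvalues below $\tau^2$ span a space of dimension $m_1\le n-N+\beta n\le5\beta n$. Let the columns of $\Xi$ be an orthonormal basis of it.
- There is a matrix $W$ with $\|W\|\le1/\tau$ such that $O=XW$ has $m_2\ge7\beta n$ orthonormal columns in $\mathcal E^\perp$.

Both $\Xi$ and $W$ can be chosen as functions of the revealed data.

***Step 4: Exciting the weak directions.*** The remaining vectors of the configuration are the columns of $Y'=F_{\bar v}F_iY_\Lambda$. Factor $\Xi^TF_{\bar v}=UO'$, where $O'$ has orthonormal rows and $U$ is square with $s_{\min}(U)\ge2^{-K}$. The columns of $Y_\Lambda W-O$ lie in $\mathcal E$, so
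$$\Xi^TY'W=\frac{\delta}{\sqrt n}\,U\,(\Gamma+O'G_iO),$$
where $\Gamma$ is known. By Property 2, $O'G_iO$ is a conditionally standard Gaussian $m_1\times m_2$ matrix.

Since $m_2-m_1\ge2\beta n$, Property 1 applies to the distance from each row of $\Gamma+O'G_iO$ to the span of the other rows. With probability at least $1-nq$, all these distances are at least $\eta\sqrt{\beta n}$. The least singular value is then at least $\eta\sqrt{\beta n/m_1}\ge\eta/3$. Consequently,
$$\|\xi_0^TY'\|\ge\tau'\|\xi_0\|\quad\text{for }\xi_0\in\operatorname{range}\Xi,\qquad \tau'=\frac{2^{-K}\delta\eta\tau}{3\sqrt n}.$$

Write a unit vector as $\xi=\xi_0+\xi_1$, with $\xi_0\in\operatorname{range}\Xi$ and $\xi_1\perp\operatorname{range}\Xi$. If $\|\xi_1\|\ge\tau'/(4\sqrt n)$, then
$$\|\xi^TY\|\ge\tau\tau'/(4\sqrt n).$$
Otherwise $\|\xi_0\|\ge\frac12$. Since $\|Y'\|\le\sqrt n$ on $\Omega_0$,
$$\|\xi^TY'\|\ge\tau'/2-\tau'/4=\tau'/4 .$$
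Each matrix has at most $n$ columns, so (9) holds in both cases. A union bound over the configurations completes the proof. ∎

***Remark 2***: Revealing a Gaussian matrix along a Krylov sequence is classical [14]. Here $G_i$ is revealed only on vectors that occur while subsystem $i$ is active. This is why the bound holds for each subsystem separately, even one that is active for a small fixed fraction of the time.

## IV. EXCITATION AND CONVERGENCE ANALYSIS

The first theorem involves no randomness and no recurrence. It adapts the truncation argument used for time-invariant Gramians in [3].

***Theorem 1***: Let Assumption 1 hold and let $\sigma$ be clocked. Let $T\in\mathbb N\cup\{\infty\}$ and $L\ge2$ satisfy $L^3p(L,T)<n$. Then there is a unit $\xi\in\mathbb R^n$ such that, for every input,
$$|\xi^Tx(t)|\le5\lambda^{-1}e^{-\lambda L},\qquad0\le t<T.\tag{10}$$
In particular, every $\rho_i(T)$ obeys this bound.

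If $\nu\ge3\lambda^{-2}e^{-\lambda L}$, then for each $i$, the plant and the plant with $A_i$ replaced by $A_i-\frac12\xi\xi^T$ can produce identical measurements on $[0,T)$. No estimator, even one that chooses $u$ by feedback, guarantees an error below $\frac14$ for both.

**Proof**: Let $t\in[k,k+1)$ and write $x(t)=\int_0^t\Phi(t,s)B_{\sigma(s)}u(s)\,ds$. By (2), the times $s<k-L+1$ contribute at most $2\lambda^{-1}e^{-\lambda L}$.

For $s\in[l,l+1)$ with $k-L<l\le k$,
$$\Phi(t,s)B_{\sigma(s)}=e^{aA_{\sigma_k}}\,\Pi\,e^{a'A_{\sigma_l}}B_{\sigma_l},\qquad a,a'\in[0,1],$$
where $\Pi$ is a contraction determined by the word $\sigma_l\cdots\sigma_k$. This word is a prefix of the pattern at time $l$, so there are at most $Lp(L,T)$ such words.

Replace both exponentials by their Taylor polynomials of degree $L-1$. The error is at most $6\cdot2^{-L}/L!$. The approximations all lie in one subspace, spanned by $L^2$ vectors per word. Its dimension is less than $n$, so we can choose a unit $\xi$ orthogonal to it. The last $L$ periods then contribute at most $6\cdot2^{-L}\le3\lambda^{-1}e^{-\lambda L}$ to $|\xi^Tx(t)|$. This proves (10).

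Let $x'$ be the state of the modified plant, with matrices $A'_j$, under the same input. Then
$$\tfrac{d}{dt}(x'-x)=A'_\sigma(x'-x)-\tfrac12\mathfrak I_i\,\xi\xi^Tx .$$
The modified plant still contracts at rate $\lambda$, so $\|x'-x\|\le3\lambda^{-2}e^{-\lambda L}$. Run the estimator on the original plant without noise. The modified plant with noise $x-x'$ produces the same measurements, and hence the same input and estimate. The two values of $A_i$ are at distance $\frac12$. ∎

The main result is the converse.

***Theorem 2***: Fix $M,K,\lambda,b_0,\delta$ as above and $\kappa,\varepsilon>0$. There are $c,C>0$ such that, for all large $n$ and every nominal plant, the smoothed plant has the following property with probability at least $1-e^{-cn}$.

For every clocked $\sigma$ and all $T,L\in\mathbb N$ with
$$L\le\kappa\log n,\qquad p_K(L,T)\ge n^{1+\varepsilon},\tag{11}$$
the input (5) gives, with probability at least $1-e^{-n}$ and with $T'=T+L$,
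$$\rho_i(T')\ge n^{-C},\qquad\gamma_i(T')\ge n^{-C}\qquad\text{for all }i\in\mathbf S.\tag{12}$$
On the same event, for any noise with $\nu\le n^{-C}/\sqrt{T'}$, the law (6) with horizon $T'$ converges exponentially to within $n^C\sqrt{T'}\,\nu$ of $\Theta_i$, for every $i$.

The signal $\sigma$ may depend on the realized plant, but it is fixed before the input is drawn.

**Proof**: Take a plant for which $\Omega_0$ holds and Lemma 4 holds, with $\varepsilon/2$ in place of $\varepsilon$, for all of the finitely many triples $(i,j,v_0)$. This event does not involve $\sigma$. Since $M^L\ge n$, we have $2K<L\le D$ for large $n$.

*Isolated pulses.* Fix $j\in\mathbf S$. Each pattern counted in (11) contains $j$ among its first $K$ letters. Extract the subword of length $L-K$ that starts at the first $j$. At most $KM^K$ patterns yield the same subword. Choose one occurrence of each subword inside $[0,T')$, and thin these so that their starting times are more than $2D$ apart. At least $cn^{1+\varepsilon}/D$ distinct words remain.

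Call the word starting at time $k$ *captured* if $u_k=1$ and $u_l=0$ for $0<|l-k|\le D$. These events are independent, and each has probability at least
$$D^{-1}(1-1/D)^{2D}\ge1/(16D).$$
By the Chernoff bound, with probability at least $1-e^{-n}$, every $j$ begins at least $cn^{1+\varepsilon}/D^2$ distinct captured words. Assume that this holds.

*The states in subsystem $i$.* Fix $i$ and choose $j\ne i$. By recurrence, each captured word beginning with $j$ has a unique decomposition
$$j\,v_0\,i\,v_1\,i\cdots v_l\,i\,v_{l+1},\qquad v_0,\dots,v_{l+1}\in V.$$
At least $n^{1+\varepsilon/2}$ of these words share the same pair $(v_0,v_{l+1})$. Their strings $(v_1,\dots,v_l)$ are distinct. Together with their prefixes, they form a subtree $\mathcal T$ to which Lemma 4 applies.

Consider such a word, starting at time $k$. The input vanishes during the preceding $D$ periods, so $\|x(k)\|\le e^{-\lambda D}/\lambda$. After the pulse, it vanishes for the rest of the word. By (8), each $w\in\mathcal T$ therefore corresponds to a time $t_w<T'$ with
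$$\sigma(t_w)=i,\qquad u(t_w)=0,\qquad\|x(t_w)-y_w\|\le e^{-\lambda D}/\lambda .$$

Let $(\xi,\xi_u)\in\mathbb R^n\times\mathbb R$ be a unit vector. There are two cases.

***Case 1***: $\|\xi\|\ge\lambda/4$. Lemma 4 gives $w\in\mathcal T$ with
$$|(\xi,\xi_u)^Tz(t_w)|\ge\tfrac\lambda4n^{-C}-e^{-\lambda D}/\lambda .$$
The last term is smaller than every power of $1/n$ for large $n$.

***Case 2***: $\|\xi\|<\lambda/4$. Then $|\xi_u|\ge3/4$, while $|\xi^Tx|\le1/4$ by (2). At the pulse of a captured word beginning with $i$, we have $|(\xi,\xi_u)^Tz|\ge1/2$.

This proves the bound on $\rho_i(T')$. The remaining claims follow from Lemma 1(a) and (c) after enlarging $C$. ∎

***Remark 3***: The exponent one in the pattern threshold is sharp. If $\rho_i(T)\ge n^{-C}$ and $L=\lceil\kappa\log n\rceil$ with $\kappa>C/\lambda$, then Theorem 1 forces $p(L,T)\ge n/L^3$ for large $n$. Since $p(L,T)\le T$, the horizon must also be at least $n^{1-o(1)}$. Under recurrent switching, polynomial excitation can thus be accumulated only over many active periods, which is what the memory in [1] permits.

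***Theorem 3***: Let $\sigma$ be a fixed clocked, $K$-recurrent signal with entropy $h$.

(a) Let $0<a<\lambda/h$, with $\lambda/0=\infty$. For all large $n$ and every plant satisfying Assumption 1, noise of size $n^{-a}$ prevents identification of each subsystem in the sense of Theorem 1, even on $[0,\infty)$.

(b) Let $h>0$. There are $c,C>0$, depending also on $h$, and for each large $n$ a finite horizon, such that the following holds for the smoothed plant and the input (5) with probability at least $1-e^{-cn}$. Every model consistent with the measurements in the sense of Lemma 1(b) satisfies $\|\Theta_i'-\Theta_i\|\le n^C\nu$ for all $i$.

Thus smoothed plants can be identified under $\sigma$ with polynomial noise gain if and only if $h>0$.

**Proof**: (a) Choose $\kappa$ with $a/\lambda<\kappa<1/h$, and put $L=\lceil\kappa\log n\rceil$. By (3), $L^3p(L,\infty)=n^{\kappa h+o(1)}<n$ for large $n$. Also $3\lambda^{-2}e^{-\lambda L}\le n^{-a}$. Apply Theorem 1.

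(b) Put $L=\lceil2h^{-1}\log n\rceil$. By (3), $p(L,T)\ge n^2$ for some finite $T$, and all these patterns are $K$-recurrent. Apply Theorem 2 with $\varepsilon=1$ and $\kappa=3/h$, and then Lemma 1(b). ∎

***Remark 4*** (one period of jitter): Let the subsystems be visited cyclically. If every dwell time equals a fixed integer $m$, then $p(L,\infty)\le Mm$. By Theorem 1, noise of size $\exp(-c(n/m)^{1/3})$ prevents identification for large $n$.

Now let the dwell times be independent and uniform on $\{m,m+1\}$. The signal is $M(m+1)$-recurrent. Divide its active intervals into consecutive groups of $r=\lceil5\log_2n\rceil$. The pattern of length $(m+1)r+1$ at the start of a group determines the $r$ dwell times in that group. For $\varepsilon\le1$, the first $\lceil n^{1+\varepsilon}\rceil$ groups therefore give distinct patterns with probability at least $1-n^42^{-r}\ge1-1/n$. Theorem 2 applies with $T=O(n^{1+\varepsilon}\log n)$. For the smoothed plant, the estimator (6) then has polynomial noise gain after a nearly linear time.

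***Remark 5***: Some genericity is necessary in Theorem 2. Suppose that all $B_i$ and the ranges of all $A_i-A_1$ lie in one subspace $\mathcal U$ of dimension $r$. Then (1) is the system $\dot x=A_1x$ with a bounded forcing in $\mathcal U$. Put $l=\lfloor(n-1)/r\rfloor$ and choose a unit $\xi$ orthogonal to $A_1^k\mathcal U$ for all $k<l$. Truncating the convolution at time $l/4$ and expanding the exponential gives $|\xi^Tx|\le Ce^{-cn/r}$ for every $\sigma$. The case $r=1$ includes a single subsystem operated without interruption.

## V. CONCLUSION

For contractive single-input plants under clocked, recurrent switching, the strength of intermittent excitation is governed by the pattern complexity of the switching signal. Zero entropy makes identification superpolynomially ill-conditioned for every plant. Positive entropy makes it polynomially conditioned with high probability for smoothed plants. When the required patterns appear within polynomial time, the two-tier estimator with memory attains a polynomial noise gain.

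The optimal exponent of that gain is not determined here. Theorem 3(a) rules out exponents below $\lambda/h$, while the exponent produced by the proof of Theorem 2 is large. It also remains open to treat unbounded gaps between visits, switching without a clock, and perturbations that preserve a sparse physical structure.

## REFERENCES

[1] P. Patel, S. Basu Roy and S. Bhasin, "Online adaptive identification of switched affine systems using a two-tier filter architecture with memory," arXiv:2204.03338, 2022.

[2] S. Basu Roy, S. Bhasin and I. N. Kar, "Combined MRAC for unknown MIMO LTI systems with parameter convergence," *IEEE Trans. Automatic Control*, vol. 63, 2018.

[3] F. Pasqualetti, S. Zampieri and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control of Network Systems*, vol. 1, 2014.

[4] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120, 2021.

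[5] S. Sun, J. Li and Y. Mo, "Finite sample analysis of MIMO systems identification," arXiv:2310.11790, 2023.

[6] M. Petreczky and L. Bako, "On the notion of persistence of excitation for linear switched systems," arXiv:1103.1349, 2011.

[7] B. Mu, T. Chen et al., "Identification of switched linear systems: Persistence of excitation and numerical algorithms," arXiv:2112.02802, 2021.

[8] S. Shi, O. Mazhar and B. De Schutter, "Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching," arXiv:2203.09862, 2022.

[9] A. Li, S. P. Cornelius, Y.-Y. Liu, L. Wang and A.-L. Barabási, "The fundamental advantages of temporal networks," *Science*, vol. 358, 2017.

[10] I. Klep and Š. Špenko, "Sweeping words and the length of a generic vector subspace of $M_n(F)$," *J. Combinatorial Theory, Series A*, vol. 143, 2016.

[11] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

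[12] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] T. Mai, R. Speicher and M. Weber, "Absence of algebraic relations and of zero divisors under the assumption of full non-microstates free entropy dimension," *Advances in Mathematics*, vol. 304, 2017.

[14] H. F. Trotter, "Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegö," *Advances in Mathematics*, vol. 54, 1984.
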